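# A Short Proof That Karlin's Strong Conjecture for Fictitious Play Fails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karlin conjectured in 1959 that fictitious play solves every zero-sum game at rate $O(t^{-1/2})$. Daskalakis and Pan refuted this in 2014: on the $n\times n$ identity matrix, suitable tie-breaking slows the rate to $\Theta(t^{-1/n})$. We give a simpler proof of their theorem. The induction is carried out for play in which the column player has a head start of one move, and it reduces to Pascal's rule for binomial coefficients. The argument covers all steps $t$ and gives the exact leading constant of the constructed execution.

## I. Introduction

By the minimax theorem [9], every payoff matrix $A$ admits mixed strategies $x$ and $y$ at which the nonnegative quantity
$$f_A(x,y)=\max_i\, e_i^{\rm T}Ay-\min_j\, x^{\rm T}Ae_j$$
vanishes. Brown's *fictitious play* [3] looks for such a pair by repeating the game. Let $x(t)$ and $y(t)$ be the empirical distributions of the rows and columns played in the first $t$ steps. The first moves are unrestricted. In step $t+1$, the row player picks an $i$ maximizing $e_i^{\rm T}Ay(t)$, and the column player picks a $j$ minimizing $x(t)^{\rm T}Ae_j$.

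Robinson [7] proved that $f_A(x(t),y(t))\to0$ however ties are resolved. For an $n\times n$ matrix, her method gives the rate $O(t^{-1/(2n-2)})$ [8]. Karlin expected an exponent independent of the dimension.

**Conjecture 1** ([5]). *For every $A$, every execution of fictitious play satisfies $f_A(x(t),y(t))=O(t^{-1/2})$.*

This is called the *strong* form of the conjecture, because it places no restriction on tie-breaking. Daskalakis and Pan [4] disproved it using the identity matrix $I_n$.

**Theorem 1** (Daskalakis and Pan). *For every $n\ge2$, some execution of fictitious play for $I_n$ satisfies*
$$f_{I_n}(x(t),y(t))=\Theta(t^{-1/n})$$
*over all $t\ge1$, with constants depending only on $n$.*

We give a short, self-contained proof. The execution we construct satisfies
$$f_{I_n}(x(t),y(t))\sim\frac1n\Big(\frac{n^2}{n!}\Big)^{1/n}\,t^{-1/n}\qquad(t\to\infty).\tag{1}$$

Two ideas are taken from [4]. One is to divide play into *epochs*, each of which levels the column player's counts and then simulates the game $I_{n-1}$. The other is to give the simulated play the right length by *padding* its beginning. To carry these out, [4] uses five tabulated dynamics: a slow one for $I_2$, two padding dynamics for $I_2$, and two more for general $n$. It also uses a two-part induction hypothesis and the asymptotic solution of a nonlinear recurrence.

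Two changes remove this machinery.

- We start each simulated game with the column player one move ahead. The induction can then begin at the trivial game $I_1$, and a single sequence of $n$ steps replaces all five tables.
- We prescribe the exact outcome of each simulated game to be a binomial coefficient. The induction hypothesis becomes one statement with no hidden constants, and Pascal's rule replaces the nonlinear recurrence.

**Related Work.** The closest work is [4], which contains the only earlier proof of Theorem 1 that we know of. The freedom to break ties is essential to the theorem: Abernethy, Lai and Wibisono [1] proved the rate $O(t^{-1/2})$ for positive diagonal matrices under lexicographic tie-breaking. Lazarsfeld, Piliouras, Sim and Wibisono [6] obtained that rate for symmetric play in generalized rock-paper-scissors games.

For other matrices, slow convergence needs no ties after the first step. Wang [10] found a $10\times10$ example with rate $\Theta(t^{-1/3})$. Abernethy, Lazarsfeld and Wibisono [2] then obtained $\Theta(t^{-1/k})$ for every $k\ge2$, with $(k+1)^2-5$ strategies per player. Both papers describe play by polynomials in a phase index, as we do. Their constructions are considerably more involved and do not concern $I_n$.

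## II. Preliminaries

**Basic Definitions:** We write $\mathbf 0$ and $\mathbf 1$ for the all-zeros and all-ones vectors, and $e_i$ for the $i$-th unit vector. The largest and smallest components of a vector $v$ are $\max v$ and $\min v$. We set $\binom ab=0$ when $b>a\ge0$.

**Dynamic:** Following [7] and [4], we record play by two vectors. Here $U$ counts the row player's moves and $V$ counts the column player's.

**Definition 1.** A *state* for $I_n$ is a pair $(U,V)\in\mathbb Z^n\times\mathbb Z^n$. Its *gap* is $\max V-\min U$. The *step* $(i,j)$ leads to the state $(U+e_i,\,V+e_j)$, and is *legal* if
$$V_i=\max V\quad\text{and}\quad U_j=\min U.$$
A *run* is a finite, possibly empty, sequence of legal steps. A *dynamic* is an infinite sequence of legal steps starting from $(\mathbf 0,\mathbf 0)$.

Dynamics are exactly the executions of fictitious play for $I_n$. After $t$ steps, the state is $(t\,x(t),\,t\,y(t))$ and its gap is $t\,f_{I_n}(x(t),y(t))$.

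Legality is unaffected by adding a multiple of $\mathbf 1$ to either vector, or by relabeling the strategies of both players in the same way. Every step preserves the *surplus* $\sum_jV_j-\sum_iU_i$. We also need the following known fact (see [1, Lemma 5.1]).

**Claim 1.** *A legal step never decreases the gap.*

*Proof of Claim 1:* The gap could fall only if the step $(i,j)$ raises $\min U$, necessarily by $1$. In that case $i$ was the only minimizer of $U$, so $j=i$. Since $V_i=\max V$, the step also raises $\max V$ by $1$. $\square$

**Definition 2.** A state has *type* $(T,G)$ if $U=T\mathbf 1$ and $\max V=T+G$, so that its gap is $G$. The pair $(T,G)$ is *$n$-reachable* if some run for $I_n$ leads from $(\mathbf 0,e_1)$ to a state of type $(T,G)$.

The state $(\mathbf 0,e_1)$ is the head start mentioned above. It serves only the induction, and the dynamic we construct begins at $(\mathbf 0,\mathbf 0)$.

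**Outline of the Construction:** An epoch begins in a state of type $(T,G)$. The row player repeats one best response about $nG$ times. Meanwhile, the column player makes all components of $V$ equal and then takes one extra move. This leaves the other $n-1$ strategies in a shifted copy of $(\mathbf 0,e_1)$. The players now play $I_{n-1}$ on those strategies until $U$ is level again.

The epoch adds about $nG$ to $T$, and it adds the final gap of the smaller game to $G$. If $G=\binom m{n-1}$, there is enough time for the smaller game to reach the gap $\binom m{n-2}$. The new gap is then $\binom{m+1}{n-1}$. Thus $m$ epochs produce a gap of order $m^{n-1}$ in a number of steps of order $m^n$.

## III. The Counterexample

We prove the following exact version of Theorem 1.

**Theorem 2.** *For every $n\ge2$, there is a dynamic for $I_n$ whose state after $nT_m$ steps has type $(T_m,G_m)$ for every integer $m\ge n-2$, where*
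$$T_m=n\binom mn+m-n+2,\qquad G_m=\binom m{n-1}.$$

The proof uses two lemmas. The first describes one epoch, and the second supplies the runs that epochs simulate.

**Lemma 1.** *Let $n\ge2$, let $(U,V)$ be a state for $I_n$ of type $(T,G)$ and surplus $\delta$, and put $R=nG+1-\delta$. If $(R,g)$ is $(n-1)$-reachable, then some run leads from $(U,V)$ to a state of type $(T+R,\,G+g)$.*

*Proof of Lemma 1:* Let $M=T+G=\max V$, and relabel the strategies so that $V_n=M$.

*Leveling.* For each $j<n$, play $(n,j)$ exactly $M-V_j$ times. Then play $(n,1)$ once. These steps are legal: before each of them, the $n$-th component of $V$ equals $M$ and is maximal, while the first $n-1$ components of $U$ equal $T$ and are minimal. The number of steps is
$$nM-\sum_jV_j+1=n(T+G)-(nT+\delta)+1=R.$$
They therefore end in the state $(T\mathbf 1+Re_n,\ M\mathbf 1+e_1)$.

*Simulation.* Take a run for $I_{n-1}$ from $(\mathbf 0,e_1)$ to a state of type $(R,g)$, and play the same steps in $I_n$. When that run is in the state $(U',V')$, the state for $I_n$ is
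$$U=(T\mathbf 1+U',\ T+R),\qquad V=(M\mathbf 1+V',\ M).$$
Components never decrease along a run, so those of $U'$ are at most $R$ and those of $V'$ are at least $0$. Hence $\min U=T+\min U'$ and $\max V=M+\max V'$ throughout, and every copied step is legal. At the end, $U=(T+R)\mathbf 1$ and
$$\max V=M+R+g=(T+R)+(G+g).\qquad\square$$

**Lemma 2.** *For all integers $n,m,T$ with $1\le n\le m+1$ and $T\ge n\binom mn$, the pair $\big(T,\binom m{n-1}\big)$ is $n$-reachable.*

*Proof of Lemma 2:* We use induction on $m\ge0$.

**Base cases $n=1$ and $n=m+1$:** These include $m=0$. In both cases $\binom m{n-1}=1$, so it suffices to show that $(T,1)$ is $n$-reachable for all $n\ge1$ and $T\ge0$. From $(\mathbf 0,e_1)$, play the $n$ steps
$$(1,2),\ (2,3),\ \ldots,\ (n-1,n),\ (n,n).\tag{2}$$
For $n=1$ this is the single step $(1,1)$. Before the $k$-th step,
$$U=e_1+\dots+e_{k-1},\qquad V=e_1+\dots+e_k.$$
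So $k$ maximizes $V$, every $j\ge k$ minimizes $U$, and the step is legal. The final state is $(\mathbf 1,\mathbf 1+e_n)$, which is the initial state shifted by $\mathbf 1$ and relabeled. Performing (2) a total of $T$ times, relabeling each time, gives a state of type $(T,1)$.

**Induction Step:** Let $2\le n\le m$, and put $G=\binom{m-1}{n-1}$ and $g=\binom{m-1}{n-2}$. We have
$$T-nG\ge n\binom{m-1}{n}\qquad\text{and}\qquad nG\ge(n-1)\binom{m-1}{n-1},$$
the first by Pascal's rule. The hypothesis for $m-1$ therefore shows that $(T-nG,\,G)$ is $n$-reachable and that $(nG,\,g)$ is $(n-1)$-reachable.

Take a run from $(\mathbf 0,e_1)$ to a state of type $(T-nG,\,G)$. That state has surplus $1$, so Lemma 1 applies with $R=nG$. It extends the run to a state of type $(T,\,G+g)=\big(T,\binom m{n-1}\big)$. $\square$

*Proof of Theorem 2:* The state $(\mathbf 0,\mathbf 0)$ has type $(0,0)=(T_{n-2},G_{n-2})$ and surplus $0$. Suppose a run from it has reached type $(T_m,G_m)$, where $m\ge n-2$. Put $R=nG_m+1$. Since $R\ge(n-1)\binom m{n-1}$, Lemma 2 shows that $\big(R,\binom m{n-2}\big)$ is $(n-1)$-reachable. Lemma 1 with $\delta=0$ extends the run to type
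$$\Big(T_m+n\binom m{n-1}+1,\ \ G_m+\binom m{n-2}\Big),$$
which is $(T_{m+1},G_{m+1})$ by Pascal's rule. These successive extensions define a dynamic. Each step adds $1$ to $\sum_iU_i$, so type $(T_m,G_m)$ occurs after exactly $nT_m$ steps. $\square$

*Proof of Theorem 1:* Take the dynamic of Theorem 2. Given $t$, choose $m$ with $nT_m\le t<nT_{m+1}$. By Claim 1, the gap after $t$ steps lies between $G_m$ and $G_{m+1}$. Since $T_m$ and $G_m$ are polynomials in $m$, their leading terms give, as $t\to\infty$,
$$t\sim\frac{n^2m^n}{n!},\qquad t\,f_{I_n}(x(t),y(t))\sim\frac{m^{n-1}}{(n-1)!}.$$
Thus $f_{I_n}(x(t),y(t))\sim1/(nm)$ and $m\sim(n!\,t/n^2)^{1/n}$, which proves (1). The gap is $1$ after the first step and never decreases, so the $\Theta$-bound holds over all $t\ge1$. $\square$

**Remark.** Daskalakis and Pan note that their result also holds when the players alternate. The same is true of this proof.

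If the row player moves first, a step $(i,j)$ requires $j$ to minimize $U+e_i$ in place of $U$. Every step we use meets this condition too. In (2), the column $k+1$ still minimizes $U+e_k$ for $k<n$, and $U+e_n$ is constant at the last step. In leveling, the row player raises only the $n$-th component, and $j<n$. Simulation inherits the condition, because the components of $U'+e_i$ are still at most $R$. So the same dynamic is an alternating execution.

If the column player moves first, let her open with strategy $1$, which produces $(\mathbf 0,e_1)$. The proof of Theorem 2, now with $\delta=1$ and $R=nG_m$, passes through the types $\big(n\binom mn,\binom m{n-1}\big)$ for all $m\ge n-1$. Counting her one extra move changes the gap by at most $1$, so (1) holds again.
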